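\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\diag}{{\rm diag}}
\newcommand{\bA}{{\mathbf A}}
\newcommand{\bD}{{\mathbf D}}
\newcommand{\bE}{{\mathbf E}}

\begin{document}
\begin{center}
{\large {\bf A SHORT PROOF OF KUSHEL'S DETERMINANTAL TESTS \\ FOR $D$-STABILITY}} \\[0.4cm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A real matrix is $D$-stable if it stays stable under every positive scaling of its rows. In 2026, Kushel used a recursive expansion of $\det(\bA+i\bD)$ to obtain a hierarchy of conditions sufficient for a stable matrix $\bA$ to be $D$-stable. We deduce both of her tests, at every depth, from one complex identity and the continuity of eigenvalues. The proof uses no recursion, no Schur complements and no separate treatment of degenerate cases. The same identity gives necessary and sufficient conditions for a stable matrix to be $D$-stable in which one or two of the diagonal variables are eliminated. We also write the deepest level of the hierarchy in closed form in terms of principal minors.
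\end{abstract}

\section*{Introduction}
Throughout, $n\geq 2$ and $\mathcal M^{n\times n}$ denotes the space of real $n\times n$ matrices. We call $\bA\in\mathcal M^{n\times n}$ {\it stable} when its eigenvalues lie in the open right half-plane, and {\it $D$-stable} when $\bD\bA$ is stable for each positive diagonal matrix $\bD$.

The second notion comes from the work of Arrow and McManus \cite{AM} on market equilibria. Cain \cite{CA} described the $D$-stable matrices of order three. The classical sufficient conditions for arbitrary order are collected in \cite{J74}, and later work is surveyed in \cite{K19}. C.\,R.~Johnson \cite{J75} showed that a stable matrix is $D$-stable exactly when $\bA+i\bD$ is nonsingular for all positive diagonal $\bD$. Conditions of this type also underlie the work of R.~Johnson and Tesi \cite{JT}, who used the nonnegativity of polynomial coefficients, and the symbolic method of Pavani \cite{PAV}.

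Kushel \cite{K26} attaches to $\bA$ two real polynomials $F$ and $G$ in $n-1$ variables. Her main result \cite[Theorem 6]{K26} says that a stable matrix is $D$-stable if the coefficients of $F$, or those of $G$, with respect to the last $k$ variables are nonnegative and never vanish together on the positive orthant. Her proof begins with Schur complement and adjugate formulas (Lemmas 1--3 there) and turns them into recurrences on a binary tree of determinants (Lemmas 5, 6 and 9). It then derives an exact criterion from Johnson's theorem by a case analysis (Theorem 3 and Corollary 1), and ends with an induction along a ternary tree of coefficients. We know of no other proof.\footnote{An earlier preprint \cite{K22}, which we have not been able to consult, also proposes a test in terms of principal minors.}

Our aim is to prove this theorem without that apparatus. We multiply $\det(\bA+i\bD)$ by the conjugate of its leading minor $z_0$ of order $n-1$ and get
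$$\overline{z_0}\,\det(\bA+i\bD)=F+i\,(G+d_n|z_0|^2).$$
The first test makes the real part positive, and the second makes the imaginary part positive. Nothing is divided, so vanishing minors need no attention. Only the signs of the coefficients matter, so no recurrence for them is needed either.

The polynomials and the tests are due to Kushel. Formula \eqref{lin} below is also in her paper, and the relation $d_n|z_0|^2=-G$ at a zero of the determinant occurs in her analysis of the exact criterion. Lemma \ref{john} is Johnson's. We prove it by the usual boundary crossing argument of robust stability theory (see \cite{BAR}). Our contribution is the direct route to the tests, together with the formulas of Proposition \ref{minors} and Theorem \ref{two}.

Section 1 contains the identity and Section 2 contains Johnson's criterion. The proof of the main theorem is completed in Section 3.1 and uses nothing that comes later. Section 3.2 computes the coefficients, Section 4 treats necessary and sufficient conditions, and Section 5 gives examples.

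\section{A determinantal identity}
\subsection{Notation}
We write $[n]=\{1,\ldots,n\}$, $d=(d_1,\ldots,d_{n-1})$ and $\bD=\diag\{d_1,\ldots,d_n\}$, where all $d_j$ are real. A point is {\it positive} if all its coordinates are. The symbol $|_n$ indicates that the last row and column of a matrix have been removed. For $\bA\in\mathcal M^{n\times n}$, put
$$z_0(d)=\det(\bA|_n+i\bD|_n),\qquad z_1(d)=\det(\bA+i\,\diag\{d_1,\ldots,d_{n-1},0\}),$$
and define real polynomials $F(d)$ and $G(d)$ by
$$\overline{z_0}\,z_1=F+iG.$$
Since $z_0$ and $z_1$ are affine in each variable, $F$ and $G$ have degree at most two in each variable. In \cite{K26}, the polynomials $F$, $G$, $|z_0|^2$ and $|z_1|^2$ are called $F(0,1)$, $G(0,1)$, $F_0$ and $F_1$.

\subsection{Expansion along the last row}
\begin{lemma}\label{core}
For every $\bA\in\mathcal M^{n\times n}$ and every real diagonal matrix $\bD$,
\begin{equation}\label{key}
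\overline{z_0}\,\det(\bA+i\bD)=F+i\,(G+d_n|z_0|^2).
\end{equation}
\end{lemma}
{\bf Proof.} A determinant is linear in its last row, so
\begin{equation}\label{lin}
\det(\bA+i\bD)=z_1+id_nz_0.
\end{equation}
Multiply both sides by $\overline{z_0}$. $\square$

\section{Johnson's criterion of $D$-stability}
\begin{lemma}[Johnson \cite{J75}]\label{john}
A stable matrix $\bA\in\mathcal M^{n\times n}$ is $D$-stable if and only if $\det(\bA+i\bD)\neq0$ for all positive diagonal $\bD$.
\end{lemma}
{\bf Proof.} If $\det(\bA+i\bD)=0$, then $\bD^{-1}\bA$ has the eigenvalue $-i$ and is not stable.

Conversely, suppose that $\bE\bA$ is not stable for some positive diagonal $\bE$, and put $\bE_t=(1-t){\mathbf I}+t\bE$ for $0\leq t\leq1$. The least real part of an eigenvalue of $\bE_t\bA$ is continuous in $t$, positive at $t=0$ and nonpositive at $t=1$. Hence some $\bE_t\bA$ has an eigenvalue $-i\omega$ with $\omega$ real. This matrix is real and nonsingular, so we may take $\omega>0$. Then $\det(\bA+i\omega\bE_t^{-1})=0$. $\square$

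\section{The hierarchy of sufficient conditions}
\subsection{Proof of the tests}
Fix a {\it depth} $k$ with $0\leq k\leq n-1$. Expand $F$ and $G$ in their last $k$ variables:
\begin{equation}\label{coef}
F=\sum_{\nu\in\{0,1,2\}^k}c_\nu\,d_{n-k}^{\nu_1}\cdots d_{n-1}^{\nu_k},\qquad
G=\sum_{\nu\in\{0,1,2\}^k}\hat c_\nu\,d_{n-k}^{\nu_1}\cdots d_{n-1}^{\nu_k}.
\end{equation}
Here $c_\nu$ and $\hat c_\nu$ are polynomials in $d_1,\ldots,d_{n-k-1}$; for $k=n-1$ they are numbers. Processes I and II of \cite{K26} extract the coefficients of $F$ and $G$ one variable at a time, starting from $d_{n-1}$. Their outputs after $k$ steps are therefore the $c_\nu$ and the $\hat c_\nu$, with the exponents $2,1,0$ labelled $1,2,3$. Thus for $k\geq1$ the following statement is \cite[Theorem 6]{K26}, and for $k=0$ it is \cite[Corollary 1]{K26}.

\begin{theorem}[Kushel]\label{main}
A stable matrix $\bA\in\mathcal M^{n\times n}$ is $D$-stable if it passes one of the following tests at some depth $k$, $0\leq k\leq n-1$.
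\begin{description}
\item[\rm Test I.] At each positive point $(d_1,\ldots,d_{n-k-1})$, all $3^k$ values $c_\nu$ are nonnegative and at least one is positive.
\item[\rm Test II.] At each such point, all $3^k$ values $\hat c_\nu$ are nonnegative and at least one is positive.
\end{description}
The index of the positive value may depend on the point.
\end{theorem}
{\bf Proof.} Let $\bD$ be positive diagonal. The monomials in \eqref{coef} are then positive, so Test I gives $F>0$ and Test II gives $G>0$. Accordingly, the right-hand side of \eqref{key} has positive real part or positive imaginary part. Hence $\det(\bA+i\bD)\neq0$, and $\bA$ is $D$-stable by Lemma \ref{john}. $\square$

\medskip
The argument needs only that each positive $d$ satisfy $F(d)\neq0$ or $G(d)>0$. In particular, it also applies when different coefficients are expanded to different depths.

\subsection{Formulas for the coefficients}
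The expressions by which \cite{K26} computes the coefficients come from one multiplication. For a binary string $s=s_{n-k+1}\ldots s_n$, let $z_s$ be the determinant obtained from $\bA+i\bD$ by removing row and column $j$ when $s_j=0$ and putting $d_j=0$ when $s_j=1$. With $x=d_{n-k}$, linearity in a row gives $z_s=z_{1s}+ixz_{0s}$. So for two strings $s,t$ of length $k\leq n-1$,
$$\overline{z_s}\,z_t=x^2\,\overline{z_{0s}}\,z_{0t}+ix\,(\overline{z_{1s}}\,z_{0t}-\overline{z_{0s}}\,z_{1t})+\overline{z_{1s}}\,z_{1t}.$$
The real and imaginary parts of this equality are the two recurrences of \cite[Lemma 9]{K26}.

The coefficients can also be written down directly. Let $A(\alpha)$ be the principal minor of $\bA$ on $\alpha\subseteq[n]$, with $A(\emptyset)=1$, and let $d^\alpha=\prod_{j\in\alpha}d_j$. For disjoint $R,S\subseteq[n-1]$, define
$$m(R,S)=(-1)^{\lfloor |S|/2\rfloor}\sum_{\gamma\subseteq S}(-1)^{|\gamma|}\,A\bigl(R\cup(S\setminus\gamma)\bigr)\,A\bigl(R\cup\gamma\cup\{n\}\bigr).$$

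\begin{proposition}\label{minors}
For every $\bA\in\mathcal M^{n\times n}$,
$$F=\sum_{|S|\ {\rm even}}m(R,S)\,d^S(d^T)^2,\qquad G=\sum_{|S|\ {\rm odd}}m(R,S)\,d^S(d^T)^2,$$
where $(R,S,T)$ runs over the triples of disjoint, possibly empty, sets with union $[n-1]$.
\end{proposition}
{\bf Proof.} Multilinearity in the rows gives the standard expansions
$$\overline{z_0}=\sum_{\alpha\subseteq[n-1]}(-i)^{|\alpha|}A([n-1]\setminus\alpha)\,d^\alpha,\qquad
z_1=\sum_{\beta\subseteq[n-1]}i^{|\beta|}A([n]\setminus\beta)\,d^\beta.$$
We have $d^\alpha d^\beta=d^S(d^T)^2$ exactly when $\alpha=T\cup\gamma$ and $\beta=T\cup(S\setminus\gamma)$ for some $\gamma\subseteq S$. In that case $(-i)^{|\alpha|}i^{|\beta|}=i^{|S|}(-1)^{|\gamma|}$. So the coefficient of this monomial in $\overline{z_0}z_1$ is $m(R,S)$ for even $|S|$ and $i\,m(R,S)$ for odd $|S|$. $\square$

\begin{corollary}\label{deep}
Test I holds at depth $n-1$ if and only if the numbers $m(R,S)$ with $|S|$ even are nonnegative and not all zero. The same is true of Test II with $|S|$ odd. Each test holds at depth $n-2$ if and only if it holds at depth $n-1$.
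\end{corollary}
{\bf Proof.} The first two assertions are immediate from Proposition \ref{minors}. It also shows that the monomials of $F$ have even total degree and those of $G$ have odd total degree. Hence each coefficient at depth $n-2$ has the form $ad_1^2+b$ or $ad_1$. Such a polynomial is nonnegative for all $d_1>0$ exactly when its coefficients are nonnegative. In that case it is either identically zero or positive for all $d_1>0$. $\square$

\medskip
This explains why levels 4 and 5 have equal success rates in the experiments with $n=6$ in \cite[Tables 1 and 2]{K26}.

\section{Necessary and sufficient conditions}
\subsection{Eliminating one variable}
The next statement is \cite[Theorem 3]{K26}. The restriction $|z_0|^2>0$ in its first condition can be omitted, since it follows from $G<0$.

\begin{theorem}[Kushel]\label{one}
A stable matrix $\bA\in\mathcal M^{n\times n}$ is $D$-stable if and only if both of the following hold:
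\begin{enumerate}
\item[\rm 1.] no positive $d$ satisfies $F(d)=0$ and $G(d)<0$;
\item[\rm 2.] no positive $d$ satisfies $z_0(d)=z_1(d)=0$.
\end{enumerate}
\end{theorem}
{\bf Proof.} Fix a positive $d$. If $z_0\neq0$, then by \eqref{key} the determinant $\det(\bA+i\bD)$ vanishes for some $d_n>0$ exactly when $F=0$ and $G<0$. If $z_0=0$, then $G=0$, and by \eqref{lin} the determinant equals $z_1$ for every $d_n$. Now apply Lemma \ref{john}. $\square$

\subsection{Eliminating two variables}
Section 5 of \cite{K26} removes a second variable by a long analysis of the position of the roots of $F$. The resulting criterion \cite[Theorem 5]{K26} is not used for the tests, and it needs a correction at the endpoints of the intervals involved (see Section 5.3 below). We give a different criterion for the same purpose.

Put $x=d_{n-1}$ and write
$$F=f_2x^2+f_1x+f_0,\qquad G=g_2x^2+g_1x+g_0,\qquad (z_0,z_1)=\xi+x\eta.$$
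The coefficients depend on $d_1,\ldots,d_{n-2}$, and we regard $\xi,\eta\in\mathbb C^2$ as vectors of Euclidean $\mathbb R^4$. For real $r$, define the plane vectors
$$u=(2f_2,\ -r-f_1),\qquad v=(r-f_1,\ 2f_0).$$

\begin{theorem}\label{two}
A stable matrix $\bA\in\mathcal M^{n\times n}$ fails to be $D$-stable if and only if one of the following holds at some positive point $(d_1,\ldots,d_{n-2})$:
\begin{enumerate}
\item[\rm (a)] $\xi=\eta=0$, or $\xi\cdot\eta=-|\xi||\eta|<0$;
\item[\rm (b)] $f_0=f_1=f_2=0$, and either $\min(g_0,g_2)<0$, or $g_0,g_2\geq0$ and $g_1<-2\sqrt{g_0g_2}$;
\item[\rm (c)] some real $r$ satisfies
$$r^2=f_1^2-4f_0f_2,\qquad u\cdot v>0,\qquad g_2|v|^2+g_1\,u\cdot v+g_0|u|^2<0.$$
\end{enumerate}
\end{theorem}
{\bf Proof.} Fix the point. By Theorem \ref{one}, we must decide whether some $x>0$ gives $\xi+x\eta=0$, or gives $F=0$ and $G<0$. The first possibility is (a), by the equality case of the Cauchy--Schwarz inequality.

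If all $f_j$ vanish, then (c) fails, and the second possibility means that $g_2x+g_1+g_0/x<0$ for some $x>0$. This is (b), because $\inf_{x>0}(g_2x+g_0/x)$ equals $2\sqrt{g_0g_2}$ for $g_0,g_2\geq0$ and $-\infty$ otherwise.

If some $f_j$ is nonzero, then $u$ and $v$ cannot both vanish. They are linearly dependent exactly when $r^2=f_1^2-4f_0f_2$. Moreover, $v=xu$ is equivalent to the pair of equations $r=2f_2x+f_1$ and $F(x)=0$. So the positive roots of $F$ are precisely the factors $x$ in $v=xu$, for those $r$ that satisfy the first two conditions of (c). At such a root, the last expression in (c) equals $|u|^2G(x)$. $\square$

\section{Examples}
\subsection{A matrix with two parameters}
We apply Corollary \ref{deep} to the family from \cite[Section 7.4]{K26},
$$\bA=\begin{pmatrix}1&0&p_1&p_2\\1&1&0&0\\1&1&1&0\\1&1&1&1\end{pmatrix}.$$
Here $A(\{1,3\})=A(\{1,3,4\})=1-p_1$ and $A(\{1,4\})=1-p_2$, while all other principal minors equal $1$. The numbers $m(R,\emptyset)$ take the values $1$, $1-p_2$ and $(1-p_1)^2$. The six numbers $m(R,S)$ with $|S|=2$ are
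$$-p_2,\qquad -2p_1,\qquad 2p_1-p_2,\qquad p_2-2p_1,\qquad 0,\qquad 0.$$
So Test I holds at depth 3 exactly when $(p_1,p_2)=(p,2p)$ with $p\leq0$. On this ray,
$$\det(\lambda{\mathbf I}+\bA)=\lambda^4+4\lambda^3+(6-3p)\lambda^2+(4-p)\lambda+1.$$
The coefficients are positive, and so is the third Hurwitz determinant $(4-p)(20-11p)-16$. Hence $\bA$ is stable by the Routh--Hurwitz criterion and $D$-stable by Theorem \ref{main}. This recovers the one-parameter family found in \cite{K26}.

\subsection{The strict inequality in the tests}
In Theorem \ref{main} we require a positive value at each point. A positive value at just one point would not suffice. Take
$$\bA=\begin{pmatrix}-1&-3\\1&2\end{pmatrix}\oplus{\mathbf I}_2,\qquad\mbox{for which}\qquad F=\bigl((1-d_1d_2)^2+(2d_1-d_2)^2\bigr)(1+d_3^2).$$
This matrix is stable. Its coefficients $c_\nu$ at depth 1 are nonnegative and not all identically zero. It is not $D$-stable, since doubling the first row makes the trace of the first block vanish.

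\subsection{An endpoint case at the second step}
The matrix
$$\bA=\begin{pmatrix}1&0&0\\0&0&-1\\0&1&1\end{pmatrix}$$
is stable and has $F=(1+d_1^2)d_2^2$, so it is $D$-stable by Theorem \ref{main}. In the notation of \cite[Section 5.1]{K26}, it has $Q_{01}P_{00}=d_1>0$, $m=0$ and $M=1/d_1$. Case 1a there does not apply. Cases 1b and 1c require the values of $F$ at $d_2=0$ and $d_2=M$ to have a positive product, whereas the first value is zero. Thus the conditions of \cite[Theorem 5]{K26}, with the strict inequalities as printed, are not necessary for $D$-stability.

\section*{Conclusions}
Kushel's tests follow from the linearity of a determinant in one row and the continuity of eigenvalues. The recursive trees are one way to compute the coefficients, and Proposition \ref{minors} is another. The shorter proof leaves two limitations in place:
\begin{enumerate}
\item[-] the tests assume stability, are only sufficient, and involve exponentially many minors;
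\item[-] the exact criteria of Section 4 still have to be checked on an orthant of dimension $n-1$ or $n-2$.
\end{enumerate}

\end{document}
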